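# A short proof that hierarchical partitioning finds all informational cores under monotone information loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex is a subsystem that is harder to cut in two than every larger subsystem containing it. Kitazono, Kanai and Oizumi showed that, in a finite system with a monotone information loss function, all complexes and main complexes can be found by cutting recursively along minimum information partitions and screening the pieces. We give a shorter proof of this theorem in its full generality. Following an idea from graph connectivity, we compare each subsystem with the smallest piece that contains it. This one comparison shows that no complex is missed, and it also justifies both screening rules. The proof needs no auxiliary theorem and no induction. For non-negative loss functions, we also show that the comparison is equivalent to the search missing no complex when started from any of its pieces.

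## Author summary

A system of $N$ elements has exponentially many subsystems. Suppose that enlarging either side of a cut never lowers its cost. Then all the cores of the system lie among the $N-1$ pieces that are split when we repeatedly make the cheapest cut. The reason is brief. Every subsystem of two or more elements is eventually split, and the piece being cut at that moment is at least as hard to cut as the subsystem. A core is harder to cut than anything larger around it, so it must be that piece.

## 1 Introduction

One way to describe a network such as the brain is to locate its most tightly bound parts. Integrated information theory formalizes these parts as complexes [2]. Their definition compares each subsystem with all its supersets, so a direct search takes exponential time.

Kitazono, Kanai and Oizumi [1] overcame this difficulty with Hierarchical Partitioning for Complex search (HPC), which is exact for monotone loss functions. Their proof has four stages: an inequality for subsets that cross a minimum partition (Proposition 5), the exclusion of these subsets (Lemma 6), a three-way classification of complexes (Proposition 7), and an iteration of this classification down the hierarchy (Theorem 8). The screening of candidates is deferred to a supporting text, and the selection of main complexes uses a further statement (Lemma 4).

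The closest earlier work concerns graphs. Matula [3] studied maximal $k$-edge-connected subgraphs by successive minimum cuts. Chen, Khanna and Nagda [4, Appendix A.2] give a short proof that successive minimum cuts determine the strength of every edge. The idea of examining the last piece that still contains a given set comes from this literature. A different line of argument shows that clusters are nested or disjoint by means of an inequality for unions of overlapping sets [5, Theorem 2.3], [6, Lemma 2.7].

Here we show that the graph-theoretic idea alone proves the entire exactness theorem, for every monotone loss function on a finite system. The exclusion lemma, the classification and the iteration all disappear, and neither edge strengths nor a union inequality is needed.

Sections 2.1 and 2.2 give the definitions. Section 2.3 contains the algorithm, the theorem and its complete proof. Section 2.4 checks monotonicity for the loss functions of [1] and recovers their running time. Section 3 gives examples and a converse, and Section 4 compares the proof with earlier ones.

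## 2 Methods

### 2.1 Information loss and minimum information partitions

Let $V$ be a set of $N\ge 1$ elements. An *information loss function* assigns a real number $f(A;B)$ to each pair of disjoint non-empty sets $A,B\subseteq V$.

**Definition 1** (Monotonicity)**.** *The function $f$ is monotone if $f(A';B')\le f(A;B)$ whenever $\emptyset\ne A'\subseteq A$ and $\emptyset\ne B'\subseteq B$.*

This is the condition of [1], that adding elements to either side does not decrease the loss. For $S\subseteq V$ with $|S|\ge2$, put

$$\varphi(S)=\min_{\emptyset\ne A\subsetneq S} f(A;S\setminus A). \tag{1}$$

A pair $(A,S\setminus A)$ attaining this minimum is a *minimum information partition* (MIP) of $S$. We set $\varphi(S)=0$ when $|S|\le1$. In [1], $\varphi(S)$ is written $f_S^{\mathrm{MIP}}$.

### 2.2 Complexes and main complexes

**Definition 2** (Complex, main complex [1, 2])**.** *A set $S\subseteq V$ is a complex if $\varphi(S)>0$ and $\varphi(S)>\varphi(U)$ whenever $S\subsetneq U\subseteq V$. A complex $S$ is a main complex if $\varphi(S)\ge\varphi(Q)$ for every $Q\subseteq S$.*

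### 2.3 Searching for complexes

#### 2.3.1 The algorithm

HPC has two steps.

**Partitioning.** Split $V$ along a MIP, and split each resulting piece along a MIP of its own, until only single elements remain. Ties may be broken arbitrarily. The pieces form a binary tree with root $V$ and $N$ leaves. Its $N-1$ internal nodes are the *candidates*.

The two children of a node partition it. Hence the nodes containing a given non-empty set form a path starting at the root. In particular, the nodes that properly contain a node are its ancestors. (Ancestors and descendants always exclude the node itself.)

**Screening.** *Accept* a candidate $S$ if $\varphi(S)>0$ and $\varphi(S)>\varphi(T)$ for every ancestor $T$ of $S$. Report the accepted candidates as complexes. Report those with no accepted descendant as main complexes.

This is Algorithm 1 of [1], with one small correction. The pseudo-code there accepts $V$ unconditionally, whereas Definition 2 requires $\varphi(V)>0$.

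#### 2.3.2 Exactness

**Theorem 3.** *Let $V$ be finite and $f$ monotone. For any choice of MIPs in the partitioning step:*

*(a) Every complex is a candidate.*

*(b) A candidate is a complex if and only if it is accepted.*

*(c) A complex is a main complex if and only if it has no accepted descendant.*

Part (a) is Theorem 8 of [1]. The three parts together say that HPC is exact.

*Proof.* For any $S\subseteq V$ with $|S|\ge2$, let $\hat S$ be the smallest node containing $S$, and let $(L,R)$ be the MIP along which $\hat S$ is split. Neither $L$ nor $R$ contains $S$, so both meet $S$. By Eq (1) and monotonicity,

$$\varphi(S)\le f(S\cap L;\,S\cap R)\le f(L;R)=\varphi(\hat S). \tag{2}$$

(a) If $S$ is a complex, Eq (2) forces $S=\hat S$.

(b) A candidate that is a complex is accepted, since its ancestors are proper supersets. Conversely, if $S$ is accepted and $U\supsetneq S$, then $\hat U$ is an ancestor of $S$. Thus $\varphi(U)\le\varphi(\hat U)<\varphi(S)$.

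(c) An accepted descendant of a complex $S$ has a larger value of $\varphi$, so $S$ is not main. Conversely, let $Q\subseteq S$ satisfy $\varphi(Q)>\varphi(S)>0$. The path from the root to $\hat Q$ passes through $S$, and $\varphi(\hat Q)>\varphi(S)$ by Eq (2). The first node on this path whose value exceeds $\varphi(S)$ is accepted. It is a descendant of $S$, because $S$ and its ancestors have values at most $\varphi(S)$. □

By (a), any two complexes are nested or disjoint, and there are at most $N-1$ of them.

### 2.4 Monotonicity, submodularity and time complexity

For completeness, we check that Theorem 3 covers the loss functions treated in [1]. The computations in this subsection are standard and also appear there.

A function $h:2^V\to\mathbb R$ is *submodular* if $h(X)+h(Y)\ge h(X\cup Y)+h(X\cap Y)$ for all $X,Y\subseteq V$.

**Proposition 4.** *The following loss functions are monotone:*

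*(i) the mutual information $I(A;B)$ between $(x_i)_{i\in A}$ and $(x_i)_{i\in B}$, for random variables $(x_i)_{i\in V}$ for which these quantities are finite;*

*(ii) $g(A;B)=h(A)+h(B)-h(A\cup B)$, for any submodular $h$.*

*Proof.* Both functions are symmetric, so it suffices to shrink the first argument. Let $\emptyset\ne A'\subseteq A$. For (i), the chain rule and the non-negativity of conditional mutual information [7] give

$$I(A;B)-I(A';B)=I(A\setminus A';B\mid A')\ge0.$$

For (ii), submodularity with $X=A$ and $Y=A'\cup B$ gives

$$g(A;B)-g(A';B)=h(A)+h(A'\cup B)-h(A\cup B)-h(A')\ge0. \qquad\square$$

To bound the running time we use Queyranne's theorem [8]. If a submodular function on the subsets of an $n$-element set is invariant under complementation, then a minimizer among the non-empty proper subsets can be found with $O(n^3)$ evaluations.

**Corollary 5.** *For a loss function of the form (ii), HPC finds all complexes and main complexes with $O(N^4)$ evaluations of $h$.*

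*Proof.* For a candidate $T$, consider $A\mapsto h(A)+h(T\setminus A)-h(T)$ on the subsets of $T$. This function is invariant under complementation. It is submodular because complementation exchanges unions and intersections. Each of the $N-1$ MIPs therefore costs $O(N^3)$ evaluations. Screening uses only values already computed, and the output is correct by Theorem 3 and Proposition 4. □

When all entropies are finite, mutual information has the form (ii), with $h$ the entropy. For a non-degenerate Gaussian distribution, each entropy is obtained from one determinant in $O(N^3)$ arithmetic operations. This gives the $O(N^7)$ bound of [1].

## 3 Results

The material in this section is not used in the proof of Theorem 3.

### 3.1 A simple example

Take a graph on $V=\{1,2,3,4\}$ whose edges $12$, $23$, $24$ and $34$ have weights $1$, $2$, $2$ and $w>2$. Let $f(A;B)$ be the total weight of the edges between $A$ and $B$. This function is monotone.

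HPC removes element 1 and then element 2. The candidates are $V$, $\{2,3,4\}$ and $\{3,4\}$, with values $1$, $4$ and $w$. The first two are always complexes. If $w\le4$, the third is rejected and $\{2,3,4\}$ is the only main complex. If $w>4$, the third is accepted and is the only main complex.

### 3.2 An example without monotonicity

On the same set $V$, let $f(A;B)$ equal $1$, $2$ or $3$ when $A\cup B$ is $\{1,2,3\}$, $\{1,2\}$ or $\{1,2,4\}$, respectively, and let it be $0$ otherwise. The complexes are $\{1,2,3\}$ and $\{1,2,4\}$. They overlap without being nested, so no partition tree contains both.

Moreover, $\{1,2,3\}$ contains no smaller complex, yet it is not main because $\varphi(\{1,2\})=2>1$. Lemma 4 of [1] identifies the main complexes with the complexes that contain no other, and it is stated before monotonicity is introduced. The example shows that it does not follow from Definition 2 alone. For monotone $f$ it follows from Theorem 3.

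### 3.3 A converse

The proof of Theorem 3 uses monotonicity only to obtain $\varphi(S)\le\varphi(\hat S)$. This inequality is also necessary, in the following sense. By a *complex of $T$* we mean a complex when $T$ is taken as the whole system.

**Proposition 6.** *Let $f$ be non-negative but not necessarily monotone, and fix a tree produced by the partitioning step. The following are equivalent:*

*(i) $\varphi(S)\le\varphi(\hat S)$ for all $S\subseteq V$ with $|S|\ge2$.*

*(ii) For every candidate $T$, every complex of $T$ is a candidate.*

*Proof.* Assume (i), and let $S$ be a complex of a candidate $T$. Since $S\subseteq\hat S\subseteq T$, (i) forces $S=\hat S$.

Assume (ii), and let $|S|\ge2$. If $\varphi(S)=0$, the inequality follows from non-negativity. Otherwise, choose $U$ maximal under inclusion subject to $S\subseteq U\subseteq\hat S$ and $\varphi(U)\ge\varphi(S)$. Then $U$ is a complex of $\hat S$, hence a candidate containing $S$. By minimality of $\hat S$, we have $U=\hat S$, so $\varphi(\hat S)\ge\varphi(S)$. □

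## 4 Discussion

The proof in [1] follows a complex down the tree, showing at each level that it equals the current piece or lies on one side of the cut. Our proof inspects only the cut that splits the set. Because Eq (2) applies to every subsystem of two or more elements, it also moves each competing superset or subset onto the tree. This is why the same line proves both screening rules. Theorem 3 relies on no outside result, and it assumes neither symmetry, non-negativity nor submodularity of $f$, nor uniqueness of MIPs.

The ingredients are not new. The estimate in Eq (2) is the computation behind Proposition 5 of [1], proved here directly at the one node where it is needed. The choice of that node is the device known for graphs [3, 4], and we do not claim to shorten the argument of [4] for edge strengths. That argument concerns a number attached to each edge of a graph, whereas Theorem 3 identifies the complexes and main complexes of an arbitrary monotone loss function. Our contribution is to derive all of Theorem 3 from this one device. The only earlier proof in this generality that we know is that of [1]. Our comparison is with its main text and pseudo-code, as we have not seen its supporting text.

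By Proposition 6, the one inequality that remains is equivalent, for non-negative losses, to part (a) holding within every candidate. It is therefore the property to test for the non-monotone measures of integrated information discussed in [1].
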